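\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx,array}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\begin{document}
\title{A Short Proof of the MSE Rate of One-shot Weighted Averaging with Server-side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one-shot distributed learning, every node fits a model to its own data and a server averages the results. Tepav\v{c}evi\'{c}, Jakoveti\'{c} and Savi\'{c} determined the mean squared error (MSE) order of this procedure for convex M-estimators weighted by sample size. With $m$ workers holding $n$ observations each, $p$ server observations, $N=mn+p$, and local bias of order $n^{-\alpha}$, it is $\Theta(N^{-1}+m^2N^{-2}n^{2-2\alpha})$. Their proof combines an imported moment bound, a weak-convergence argument, and a case analysis in $p$.

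In this paper, we give a short, self-contained proof. It evaluates the empirical risk at two points. The first bounds the local MSE from above, the second bounds the local variance from below, and the bias--variance decomposition then gives the theorem. No limit theorem, tail bound, or exceptional event is involved. The underlying bounds hold at every sample size and need second moments in place of eighth moments.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When data are spread over many devices, communication can cost more than computation. One-shot averaging keeps this cost low: each worker performs empirical risk minimization (ERM) locally and transmits a single parameter vector~\cite{zhang2013,rosenblatt2016}. Averaging these vectors reduces their variance, but it leaves their common bias unchanged.

Tepav\v{c}evi\'{c} et al.~\cite{tepavcevic2026} quantify this effect when the server also holds data. Their main theorem gives the exact MSE order of sample-size weighting, and so decides when it matches the rate $N^{-1}$ of ERM on all $N$ observations. Most of the work behind the theorem concerns a single node. One has to show that ERM on $k$ observations has MSE of order exactly $1/k$, although the loss is smooth only near the population minimizer and the empirical risk may have no curvature.

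\noindent\textbf{Key research question.}
\emph{Can both sides of this rate be obtained directly from convexity and the variance of a sample mean?}

\subsection{Related work}
The only earlier proof of the theorem that we know is the one in~\cite{tepavcevic2026}, summarized in Table~\ref{tab:comparison}. It takes the local upper bound from Zhang et al.~\cite[Lemma~8]{zhang2013}. That lemma is proved on an event where the empirical gradient, Hessian, and Lipschitz constant are well behaved, and higher-moment inequalities control the complementary event. Huang and Huo~\cite{huang2015} also work with such events, as do Frostig et al.~\cite{frostig2015}, who bound the excess risk of ERM from both sides.

Our upper bound uses the convexity trick of van de Geer~\cite[Section~4.3]{vandegeer2007}, which moves the estimator toward the target by a data-dependent factor. We use a constant factor and obtain an inequality that holds for every sample and can be squared and integrated.

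Our lower bound ends like the proof of the Cram\'er--Rao inequality, with Cauchy--Schwarz applied to the covariance of the estimator and the gradient. The closest precedent we know is due to Kur et al.~\cite[proof of Theorem~3]{kur2023}, who combine convexity with this step to bound the variance of fixed-design Gaussian least squares from below. Comparing a minimizer with one descent step is also standard in optimization~\cite{nesterov2004}. We take the step along an average of normalized, centered gradients, which always stays in the region where the loss is smooth.

\begin{table}[htbp]
\centering
\caption{Ingredients of the two proofs, besides Taylor's formula.}
\label{tab:comparison}
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\columnwidth}{|l||>{\raggedright\arraybackslash}X|>{\raggedright\arraybackslash}X|}
\hline
Step & Proof in~\cite{tepavcevic2026} & This paper\\
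\hline\hline
Upper bound & Cited from~\cite{zhang2013}: good events and higher-moment inequalities & One comparison point\\
\hline
Lower bound & Two cases, central limit theorem, law of large numbers, continuous mapping, Slutsky, portmanteau & One comparison point and Cauchy--Schwarz\\
\hline
Aggregation & Four-term expansion, three cases for $p$ & Bias--variance decomposition\\
\hline
\end{tabularx}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove Theorem~1 of~\cite{tepavcevic2026} and its two corollaries without using any earlier result on M-estimators.
\item The same proof gives a two-sided bound for all $m,n,p$ and arbitrary local bias, under weaker moment and covariance conditions.
\end{itemize}

\par\smallskip
\noindent\textbf{Paper organization.}
Section~\ref{sec:setup} fixes the setting, Section~\ref{sec:results} states the results, and Section~\ref{sec:examples} illustrates their scope. The complete proof is in Appendices~\ref{app:local} and~\ref{app:weighting}.

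\par\smallskip
\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\succeq$ for the semidefinite order. For a random vector $Y$, we set $\Var Y=\E\|Y-\E Y\|^2$. For matrices, variances and inner products are taken in the Frobenius sense. The symbols $\mathcal O,\Omega,\Theta,o,\omega$ applied to sequences refer to $n\to\infty$.

\section{Problem Formulation and Assumptions}
\label{sec:setup}
The loss $f(\theta;x)$ is convex in $\theta\in\Theta\subset\mathbb R^d$ and integrable under $X\sim P$. The population risk $F_0(\theta)=\E f(\theta;X)$ is minimized at $\theta^*$. Given independent copies $X_1,\ldots,X_k$ of $X$, put
\[
F_k(\theta)=\frac1k\sum_{i=1}^k f(\theta;X_i),\qquad
\hat\theta_k\in\arg\min_{\theta\in\Theta}F_k(\theta),
\]
with ties broken by a fixed measurable rule. Denote the bias by $b_k=\E\hat\theta_k-\theta^*$.

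The workers hold copies $\theta_1,\ldots,\theta_m$ of $\hat\theta_n$ and the server holds a copy $\theta_0$ of $\hat\theta_p$, all computed from independent samples. With $N=mn+p$, \emph{sample-size weighting} returns
\begin{equation}
\bar\theta=\frac nN\sum_{i=1}^m\theta_i+\frac pN\,\theta_0.
\label{eq:aggregation}
\end{equation}
Server terms are read as zero if $p=0$. \emph{Server-only estimation} returns $\theta_0$ and requires $p\geq1$.

\begin{definition}[Order-optimality]
An estimator $\tilde\theta$ is \emph{order-optimal} if $\MSE(\tilde\theta):=\E\|\tilde\theta-\theta^*\|^2$ is $\mathcal O(N^{-1})$.
\end{definition}

\begin{assumption}[Parameters]
\label{ass:1}
The point $\theta^*$ is interior to the compact convex set $\Theta$. Write $R=\max_{\theta\in\Theta}\|\theta-\theta^*\|$.
\end{assumption}

\begin{assumption}[Local strong convexity]
\label{ass:2}
At $\theta^*$, the function $F_0$ is twice differentiable, with $\nabla^2F_0(\theta^*)\succeq\lambda I_d$ and $\lambda>0$.
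\end{assumption}

\begin{assumption}[Smoothness]
\label{ass:3}
On a closed ball $U\subseteq\Theta$ with center $\theta^*$ and radius $\rho>0$, each $f(\cdot;x)$ has an $L(x)$-Lipschitz Hessian. The variables $\|\nabla f(\theta^*;X)\|$, $\|\nabla^2f(\theta^*;X)\|$, and $L(X)$ have finite second moments.
\end{assumption}

\begin{assumption}[Gradient covariance]
\label{ass:4}
The matrix $K=\operatorname{Cov}(\nabla f(\theta^*;X))$ is nonzero.
\end{assumption}

\begin{assumption}[Nonzero asymptotic bias]
\label{ass:5}
For some $\alpha\geq1$, the sequence $k^\alpha b_k$ has a limit $b\neq0$.
\end{assumption}

The assumptions of~\cite{tepavcevic2026}, which are numbered in the same way, imply these. That paper asks for eighth moments in Assumption~\ref{ass:3} and for positive definite $K$ in Assumption~\ref{ass:4}. It also requires $m\geq2$ and that four sequences built from $m,n,p$ have limits in $[0,\infty]$. Here $m=m(n)\geq1$ and $p=p(n)\geq0$ are arbitrary integer sequences. As in~\cite{tepavcevic2026}, the problem $(P,f,\Theta)$ is fixed, and constants may depend on it.

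\section{Results}
\label{sec:results}
We state the rate and its corollaries, and then describe how the proof works.

\subsection{Sample-size weighting}
The second part of the following theorem is the main theorem of~\cite{tepavcevic2026}. The first part is the form in which we prove it.

\begin{theorem}[Sample-weighted strategy]
\label{thm:main}
Under Assumptions~\ref{ass:1}--\ref{ass:4}, there are constants $0<a\leq a'<\infty$ such that, for all $m,n\geq1$ and $p\geq0$,
\begin{equation}
a\leq\frac{\MSE(\bar\theta)}{N^{-1}+(mn/N)^2\|b_n\|^2}\leq a'.
\label{eq:finite}
\end{equation}
If Assumption~\ref{ass:5} also holds, then
\begin{equation}
\MSE(\bar\theta)=\Theta\!\left(\frac1N+\frac{m^2}{N^2n^{2\alpha-2}}\right),
\label{eq:rate}
\end{equation}
and $\bar\theta$ is order-optimal exactly when $m^2/n^{2\alpha-2}=\mathcal O(N)$.
\end{theorem}

The two corollaries are also from~\cite{tepavcevic2026}.

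\begin{corollary}[Server sample-size requirement]
\label{cor:regimes}
Let Assumptions~\ref{ass:1}--\ref{ass:5} hold. For $m=\mathcal O(n^{2\alpha-1})$, the estimator $\bar\theta$ is order-optimal whatever $p$ is. For $m=\omega(n^{2\alpha-1})$, it is order-optimal exactly when $p=\Omega(m^2/n^{2\alpha-2})$.
\end{corollary}

\begin{corollary}[Server-only versus sample-size weighting]
\label{cor:gap}
Let Assumptions~\ref{ass:1}--\ref{ass:5} hold, with $m=\omega(n^{2\alpha-1})$, $p=\Omega(mn)$, and $p=o(m^2/n^{2\alpha-2})$. Then $\theta_0$ is order-optimal and $\bar\theta$ is not.
\end{corollary}

\subsection{Local bounds and their implications for averaging}
All three statements follow from the local bounds
\begin{equation}
\frac\kappa k\leq\Var\hat\theta_k\leq\MSE(\hat\theta_k)\leq\frac Ck
\qquad(k\geq1),
\label{eq:local}
\end{equation}
where $0<\kappa\leq C<\infty$.

The obstacle to proving~\eqref{eq:local} is that Taylor's formula is available only on $U$, while $\hat\theta_k$ can lie anywhere in $\Theta$. We therefore apply the formula only at two points that belong to $U$ by construction. The first lies on the segment from $\theta^*$ to $\hat\theta_k$. Its empirical risk is at most $F_k(\theta^*)$, which limits the length of the segment. The second is a small step from $\theta^*$ that lowers the empirical risk by order $1/k$ on average. The minimizer does at least as well, and by convexity it can do so only by being negatively correlated with $\nabla F_k(\theta^*)$.

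The form of~\eqref{eq:local} also shortens the aggregation step. Since it bounds the variance from below, independence gives $\Var\bar\theta=\Theta(1/N)$ at once. Since it holds for every $k$, bounded and growing server samples are treated together.

\section{Insights through Analytical Examples}
\label{sec:examples}
Neither example is used in the proof.

\subsection{A heavy-tailed mean}
Take $f(\theta;X)=(\theta-X)^2/2$ on $[-1,1]$, where $X$ is symmetric, $0<\E X^2<\infty$, and $\E X^8=\infty$. Assumptions~\ref{ass:1}--\ref{ass:4} hold. The estimator is the sample mean clipped to $[-1,1]$, so $b_k=0$ by symmetry. Both the moment condition and the bias condition of~\cite{tepavcevic2026} fail, but~\eqref{eq:finite} gives MSE of order $1/N$ for all $m,n,p$.

\subsection{A loss with random curvature}
With the other quantities fixed, our constant $C$ is proportional to $R^2$. A bound valid for every $k$ cannot avoid this. Take $f(\theta;(Z,\varepsilon))=Z\theta^2/2-\varepsilon\theta$ on $[-R,R]$ with $R\geq1$, where $Z\in\{0,1\}$ and $\varepsilon\in\{-1,1\}$ are independent and uniform. Assumptions~\ref{ass:1}--\ref{ass:4} hold with $\theta^*=0$, $\lambda=1/2$, $\rho=1$, and moments independent of $R$. On the event $Z=0$ we have $\hat\theta_1=\varepsilon R$, so $C\geq R^2/2$.

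\section{Conclusion}
The MSE order of sample-size weighting follows from two evaluations of the empirical risk and the bias--variance decomposition. Like the theorem it proves, the argument concerns orders of magnitude for a fixed problem. It does not recover the sharper leading constants studied in~\cite{zhang2013,rosenblatt2016,frostig2015}.

\clearpage
\onecolumn
\appendices
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{MSE and Variance Bounds for Local Estimators}
\label{app:local}

Translate the parameter so that $\theta^*=0$, and put $g(x)=\nabla f(0;x)$ and $A(x)=\nabla^2f(0;x)$. For a function $h$ of one observation, write $\E h=\E h(X)$ and $h_k=k^{-1}\sum_{i=1}^kh(X_i)$. If $h$ and $\tilde h$ are centered and square integrable, independence gives
\begin{equation}
\E\langle h_k,\tilde h_k\rangle=\frac1k\,\E\langle h,\tilde h\rangle.
\label{eq:mean}
\end{equation}
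Taylor's formula for a function with Lipschitz Hessian reads
\begin{equation}
\bigl|f(u;x)-f(0;x)-\langle g(x),u\rangle-\tfrac12\langle u,A(x)u\rangle\bigr|
\leq\tfrac16L(x)\|u\|^3,\qquad u\in U.
\label{eq:taylor}
\end{equation}
Taking expectations yields $F_0(u)=F_0(0)+\langle\E g,u\rangle+\frac12\langle u,(\E A)u\rangle+\mathcal O(\|u\|^3)$ as $u\to0$. Taylor coefficients are unique and $0$ is an interior minimizer, so
\[
\E g=\nabla F_0(0)=0,\qquad \E A=\nabla^2F_0(0)\succeq\lambda I_d.
\]

\begin{theorem}[Upper bound on the MSE]
\label{thm:upper}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, there is $C<\infty$ with $\MSE(\hat\theta_k)\leq C/k$ for all $k\geq1$.
\end{theorem}
\begin{proof}
Fix $\delta\in(0,\rho]$ with $\delta\,\E L\leq\lambda$. The matrix $Q=\frac12A-\frac16\delta LI_d$ is square integrable, and $\E Q\succeq\frac\lambda3I_d$. Consider the point
\[
u=\frac\delta R\,\hat\theta_k.
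\]
It has norm at most $\delta$. Since $\delta\leq\rho\leq R$, it lies between $0$ and $\hat\theta_k$, so $F_k(u)\leq F_k(0)$ by convexity. Averaging~\eqref{eq:taylor} over the sample gives
\[
0\geq F_k(u)-F_k(0)\geq\langle g_k,u\rangle+\langle u,Q_ku\rangle
\geq\|u\|\Bigl(\frac\lambda3\|u\|-\|g_k\|-\delta\|Q_k-\E Q\|_F\Bigr).
\]
Hence, for every sample,
\[
\|\hat\theta_k\|=\frac R\delta\|u\|\leq\frac{3R}{\lambda\delta}\bigl(\|g_k\|+\delta\|Q_k-\E Q\|_F\bigr).
\]
Square and take expectations. By~\eqref{eq:mean}, the claim holds with $C=18R^2(\Var g+\delta^2\Var Q)/(\lambda\delta)^2$.
\end{proof}

\begin{theorem}[Lower bound on the variance]
\label{thm:lower}
Under Assumptions~\ref{ass:1}--\ref{ass:4}, there is $\kappa>0$ with $\Var\hat\theta_k\geq\kappa/k$ for all $k\geq1$.
\end{theorem}
\begin{proof}
With the convention $0/0=0$, define
\[
s=\frac g{\|g\|}-\E\frac g{\|g\|},\qquad
M=\tfrac12\|A\|+\tfrac16\rho L,\qquad
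\gamma=\E\|g\|.
\]
Then $\E s=0$, $\|s\|\leq2$, and $\E\langle g,s\rangle=\gamma$, which is positive by Assumption~\ref{ass:4}. Fix $t\in(0,\rho/2]$ with $8t\,\E M\leq\gamma$. The point $-ts_k$ always lies in $U$. Convexity, the minimality of $\hat\theta_k$, and~\eqref{eq:taylor} give, in this order,
\begin{equation}
\langle g_k,\hat\theta_k\rangle
\leq F_k(\hat\theta_k)-F_k(0)
\leq F_k(-ts_k)-F_k(0)
\leq-t\langle g_k,s_k\rangle+t^2M_k\|s_k\|^2.
\label{eq:chain}
\end{equation}
For the last term,
\[
\E\bigl[M_k\|s_k\|^2\bigr]
=\frac1{k^3}\sum_{i,j,l=1}^k\E\bigl[M(X_i)\langle s(X_j),s(X_l)\rangle\bigr]
\leq\frac{4\,\E M}k.
\]
Indeed, if $j\neq l$, one of these two indices occurs only once and the summand vanishes. Each of the $k^2$ other summands is at most $4\,\E M$. Taking expectations in~\eqref{eq:chain} and using~\eqref{eq:mean}, we obtain
\[
\E\langle g_k,\hat\theta_k\rangle\leq\frac{-t\gamma+4t^2\,\E M}k\leq-\frac{t\gamma}{2k}.
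\]
Since $\E g_k=0$, we may center $\hat\theta_k$ on the left. Cauchy--Schwarz then gives
\[
\Bigl(\frac{t\gamma}{2k}\Bigr)^2
\leq\bigl(\E\langle g_k,\hat\theta_k-\E\hat\theta_k\rangle\bigr)^2
\leq\frac{\Var g}k\,\Var\hat\theta_k.
\]
The claim holds with $\kappa=t^2\gamma^2/(4\Var g)$.
\end{proof}

Variance never exceeds MSE, so the two theorems give~\eqref{eq:local}, and in particular $\kappa\leq C$.

\section{Sample-Size Weighting}
\label{app:weighting}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\MSE(\bar\theta)=V+\|B\|^2$, where $V=\Var\bar\theta$ and $B=\E\bar\theta-\theta^*$. By independence, a node with $k$ observations contributes $(k/N)^2\Var\hat\theta_k$ to $V$. By~\eqref{eq:local}, this lies between $\kappa k/N^2$ and $Ck/N^2$. The sample sizes sum to $N$, so
\[
\frac\kappa N\leq V\leq\frac CN.
\]
Let $\beta=(mn/N)b_n$ be the workers' part of $B$. The server's part is $B-\beta=(p/N)b_p$. Squared bias is at most MSE, so~\eqref{eq:local} gives $\|B-\beta\|^2\leq Cp/N^2\leq C/N$. Using $\|x+y\|^2\leq2\|x\|^2+2\|y\|^2$ in both directions,
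\[
\MSE(\bar\theta)\leq\frac{3C}N+2\|\beta\|^2,
\qquad
\frac1N+\|\beta\|^2\leq\frac{1+2C}N+2\|B\|^2\leq\frac{1+2C}\kappa\,\MSE(\bar\theta).
\]
This proves~\eqref{eq:finite}. Under Assumption~\ref{ass:5}, $\|b_n\|^2=\Theta(n^{-2\alpha})$, and substitution gives~\eqref{eq:rate}. Finally, by~\eqref{eq:rate}, $N\MSE(\bar\theta)$ is bounded exactly when $m^2/n^{2\alpha-2}=\mathcal O(N)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
Put $T=m^2/n^{2\alpha-2}$, so that $T/(mn)=m/n^{2\alpha-1}$. The criterion of Theorem~\ref{thm:main} is $T=\mathcal O(mn+p)$. In the first regime $T=\mathcal O(mn)$, and the criterion holds. In the second, $mn=o(T)$, and the criterion reduces to $T=\mathcal O(p)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Since $p=\Omega(mn)$, we have $\MSE(\theta_0)\leq C/p=\mathcal O(1/N)$. The statement about $\bar\theta$ follows from Corollary~\ref{cor:regimes}.
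\end{proof}

\end{document}
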